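# STOCHASTIC PROGRAMS WITH GENERICALLY TRANSLATED RANDOM RECOURSE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The two-stage linear program of Beale [1] and Dantzig [2] asks for a vector $x\ge0$ in $R^n$ minimizing $cx+Q(x)$, where

$$
Q(x)=E_\xi\{Q(x,\xi)\},\qquad Q(x,\xi)=\min\{qy\mid Wy=p-Tx,\ y\ge0\}. \tag{1.1}
$$

Walkup and Wets [13] laid the foundations for the case in which all of $\xi=(q,p,T,W)$ is random. There are then three candidates for the set of feasible $x$: the set $\kappa$ on which the second stage is feasible for every $\xi$ in the support, the set $K_2$ on which it is feasible almost surely, and the set $K_2^s$ on which $Q(x)<+\infty$. They proved that $K_2=\kappa$ if the cone $\operatorname{pos}W$ generated by the columns of $W$ varies continuously on the support. They added a statement about unboundedness when a dual cone is also continuous, the two requirements forming their *W-condition* [13, Theorems 3.7 and 3.11]. For fixed $W$ and square integrable $\xi$, they proved that $K_2^s=K_2$ and that $Q$ is either identically $-\infty$ or finite and Lipschitz on this set [13, Theorem 4.5].

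The later work known to us on these conclusions retains structural hypotheses. Luc and Wets [6] give conditions for outer semicontinuity of positive hulls and apply them to recourse, and Orlitzky [8] characterizes continuity of the conic hull. Wets [15] develops the theory of fixed recourse. For random $W$, lower semicontinuity of $Q$ is studied in [14], and Römisch and Wets [11] prove stability under feasibility and regularity assumptions on the second stage and its dual.

In this paper we drop both the W-condition and fixed recourse. We assume no independence, no density, and nothing about the shape of the support. In return, the *location* of $W$ must avoid a small set, whose largest possible dimension we determine. Suppose $W$ has $m$ rows and $D\ge1$ random entries. We add a separate constant to each of these entries and leave all other data unchanged. This gives a family of programs indexed by a translation $A\in R^D$.

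In §3 we show that, for every distribution, $K_2=\kappa$ for all $A$ outside countably many Lipschitz hypersurfaces. This includes programs for which the W-condition fails at every $A$.

In §4 we assume only that $|q|(|p|+|T|)(1+|W|)^{m-1}$ is integrable. Our main result, Theorem 4.2, is that for all $A$ outside a set of Hausdorff dimension at most

$$
D-\frac{2}{n+3},
$$

the three feasibility sets coincide, and $Q$ is either $-\infty$ on their relative interior or finite and continuous on the whole common set. This dimension is attained for every $n$ and $D$, and the exponent $m-1$ cannot be lowered. If in addition $q\ge0$, or the rows containing random entries of $W$ are inequalities, then for almost every $A$ a finite $Q$ is Lipschitz up to a logarithmic factor on bounded subsets of $K_2$. The Lipschitz property itself can fail for every $A$.

These results do not decide whether one prescribed translation is exceptional. For that purpose the sufficient conditions of [13] keep their role.

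It is familiar that distance from infeasibility bounds the size of solutions [9], and that a random perturbation makes a single linear program well conditioned [4]. The difficulty here is that one translation must serve for all $\xi$ and for all $x$, including the boundary points of a set $K_2$ which moves with $A$. Moreover, ill-posed second-stage programs may remain in the support after every translation.

**2. Statement of the problem.** Let $\xi$ have distribution $\mu$ with support $\tilde\Xi$, and let $n\ge1$. A position $(i,j)$ is *random* if $W_{ij}$ is not constant on $\tilde\Xi$. Let $V\cong R^D$ be the space of matrices vanishing outside the random positions, and let $U\in V$ have entry 1 at each of them. The affine space $\mathcal W=W+V$ is the same for all $\xi\in\tilde\Xi$.

Inequalities between matrices are entrywise, $|\cdot|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin in $R^n$. Dimension means Hausdorff dimension. A *cube* of side $\delta$ in $\mathcal W$ or $V$ is an order interval $[M,M+\delta U]$.

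For $A\in V$ put

$$
Q_A(x,\xi)=\inf\{qy\mid (W+A)y=p-Tx,\ y\ge0\},\qquad Q_A(x)=\int Q_A(x,\xi)\,d\mu. \tag{2.1}
$$

As in [13], the integral is $+\infty$ whenever the positive part is not integrable, and $0\cdot\infty=0$. The integrand is measurable in $\xi$ and convex in $x$, and $Q_A(x)$ is convex [13, Lemma 2.3, Proposition 4.3, Theorem 4.4]. The feasibility sets are

$$
\begin{aligned}
\kappa(A)&=\{x\mid Q_A(x,\xi)<+\infty\text{ for all }\xi\in\tilde\Xi\},\\
K_2(A)&=\{x\mid Q_A(x,\xi)<+\infty\text{ almost surely}\},\\
K_2^s(A)&=\{x\mid Q_A(x)<+\infty\}.
\end{aligned}
$$

We measure the size and the conditioning of $M\in\mathcal W$ by

$$
\omega(M)=(1+|M|)^{m-1},\qquad h(M)=\max\Big\{1,\ \max_P |P(M)|^{-1}\Big\}, \tag{2.2}
$$

where $P$ runs through the minors, of all orders, which do not vanish identically on $\mathcal W$. The function $h$ is continuous from $\mathcal W$ to $[1,\infty]$.

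The letter $C$ denotes constants depending only on the sizes of the matrices and the nonrandom entries of $W$. Constants written $C_A$ may also depend on $\mu$, $A$ and a radius $R$, but never on $x$, $\xi$ or a summation index.

LEMMA 2.3. *Let $M\in\mathcal W$ with $h(M)<\infty$, let $r$ be a row vector, and let $\Pi$ be either $\{\pi\mid\pi M\le r\}$ or $\{\pi\ge0\mid\pi M\le r\}$. If $\Pi$ is nonempty and $\pi t$ is bounded above on $\Pi$, then the maximum is attained at a point with $|\pi|\le C\omega(M)h(M)|r|$.*

*Proof.* The maximum is attained throughout a minimal face of $\Pi$. In the first case this face is $\{\pi\mid\pi M_J=r_J\}$ for a linearly independent set $J$ of columns, possibly empty. Choose rows $I$ with $M_{IJ}$ nonsingular. The face contains the point with $\pi_I=r_JM_{IJ}^{-1}$ and all other components zero. In the second case the face is a vertex, which has the same form. Cramer's rule gives the bound.

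The next estimate is proved in Appendix A. Its uniformity in the position of the cube is what allows arbitrary distributions.

LEMMA 2.4. *If $\Gamma\subset\mathcal W$ is a cube of side $\delta\le1$ and $\frac12\le\theta<1$, then the mean of $h^\theta$ over $\Gamma$ is at most $C(1-\theta)^{-m}\delta^{-m\theta}$. In particular, $\min_\Gamma h\le C\delta^{-m}$.*

**3. Feasibility sets.** We first observe that no condition on the support of $W$ alone can improve on continuity of $\operatorname{pos}W$. Suppose pos is discontinuous on a closed set $Z$. Continuity means lower semicontinuity together with a closed graph [12], and lower semicontinuity always holds. Hence there are $W_k\to W_0$ in $Z$ and $t_k\to t_0$ with $t_k\in\operatorname{pos}W_k$ and $t_0\notin\operatorname{pos}W_0$. Take $T=0$, and distribute $(p,W)$ with positive masses over the points $(t_k,W_k)$, $k\ge1$, and a countable dense subset of $\{0\}\times Z$. Then $W$ has support $Z$, while $K_2=R^n$ and $\kappa=\emptyset$.

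We shall see that translation removes all examples of this kind. Call a subset of $V$ *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes of $V$. A thin set has dimension at most $D-1$, and is countable when $D=1$. Call $O\subset V$ *increasing* if $A\in O$ and $A'\ge A$, $A'\in V$, imply $A'\in O$. The following fact is standard.

LEMMA 3.1. *The boundary of an increasing set is thin.*

*Proof.* We may assume $\emptyset\ne O\ne V$. For $Z\in V$ orthogonal to $U$, the number $f(Z)=\inf\{s\mid Z+sU\in O\}$ is finite. Since $Z'\ge Z-|Z-Z'|U$, the function $f$ is Lipschitz. Its graph is the boundary of $O$.

To obtain monotonicity we replace equations by inequalities. Write $\mathbf 1$ for a row of ones, and put

$$
Y(M,t)=\inf\{\mathbf 1y\mid My\ge t,\ y\ge0\}=\sup\{\pi t\mid \pi\ge0,\ \pi M\le\mathbf 1\}. \tag{3.2}
$$

Duality holds even for the value $+\infty$, since $\pi=0$ is feasible. The function $Y$ is nonincreasing in $M$ and lower semicontinuous in $t$, and $\{t\mid Y(M,t)<\infty\}$ is a closed polyhedral cone.

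Let $\sigma$ run through the $2^m$ diagonal matrices with diagonal entries $\pm1$. Splitting the dual variables into orthants gives

$$
\inf\{\mathbf 1y\mid My=t,\ y\ge0\}=\sup\{\pi t\mid\pi M\le\mathbf 1\}=\max_\sigma Y(\sigma M,\sigma t). \tag{3.3}
$$

This use of sign patterns is familiar from interval linear programming; see Rohn [10]. Define

$$
F(A)=\{x\mid Y(W+A,p-Tx)<\infty\text{ for all }\xi\in\tilde\Xi\}. \tag{3.4}
$$

The sets $F(A)$ are closed and convex, and they increase with $A$. If $F^\sigma$ is the corresponding family for the data $(\sigma p,\sigma T,\sigma W)$, then (3.3) gives

$$
\kappa(A)=\bigcap_\sigma F^\sigma(\sigma A). \tag{3.5}
$$

Each map $A\mapsto\sigma A$ is an isometry of $V$, so it preserves thinness and dimension.

THEOREM 3.6. *For every distribution there is a thin set, depending only on $\tilde\Xi$, outside which $K_2(A)=\kappa(A)$.*

*Proof.* Define $\hat F(A)$ as in (3.4), with "almost surely" in place of "for all $\xi\in\tilde\Xi$." By (3.3), $K_2(A)=\bigcap_\sigma\hat F^\sigma(\sigma A)$. It therefore suffices to show that $\hat F(A)\subset F(A)$ outside a thin set depending only on $\tilde\Xi$.

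Let $x\in\hat F(A)$, $\delta>0$ and $\xi\in\tilde\Xi$. A subset of $\tilde\Xi$ of measure 1 is dense in it, so there are $\xi_k\to\xi$ in $\tilde\Xi$ with $Y(W_k+A,p_k-T_kx)<\infty$. For large $k$ we have $W_k\le W+\delta U$, and hence

$$
Y(W+A+\delta U,\ p_k-T_kx)<\infty.
$$

The matrix no longer depends on $k$, so finiteness persists in the limit. Thus $\hat F(A)\subset F(A+\delta U)$ for every $\delta>0$.

For each open ball $S\subset R^n$ with rational center and radius, the set $O_S=\{A\mid F(A)\cap S\ne\emptyset\}$ is increasing. If $x\in\hat F(A)\setminus F(A)$, choose $S$ containing $x$ and disjoint from $F(A)$. Then $A\notin O_S$, whereas $A+\delta U\in O_S$ for all $\delta>0$. So $A$ lies on the boundary of one of the countably many sets $O_S$, and Lemma 3.1 completes the proof.

The dimension $D-1$ is attained. Adapting an example in [13], take the constraint $(w+a)y\ge x$ with $w$ uniform on $[0,1]$. At $a=0$ we have $K_2=R^1$ and $\kappa=(-\infty,0]$. (Slack variables are suppressed in our examples.) The following device extends this to every $D$.

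*Remark* 3.7. Consider a program with $q\ge0$, a single constraint of type $\ge$, and one random position. Adjoin $D-1$ columns of cost 1 whose entries are uniform on $[-2,-1]$ and independent of the other data. These columns do not affect the second-stage value as long as their translations lie in $(-1,1)$. A set $N\subset R^1$ of exceptional translations thus gives the exceptional set $N\times(-1,1)^{D-1}$. For nonempty $N$ this has dimension at least $\dim N+D-1$ [7, Chapter 8].

To treat the value $-\infty$ we need a hypothesis on the form of the program.

DEFINITION 3.8. The program satisfies the *sign condition* if either $q\ge0$ on $\tilde\Xi$, or each row $i$ containing a random position is an inequality. The latter means that some column of $W$ is identically $e_i$ or identically $-e_i$ on $\tilde\Xi$ and has cost identically zero.

LEMMA 3.9. *Under the sign condition, for each $A$ outside a thin set one of the following holds:*

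(i) *The system $\pi(W+A)\le q$ is infeasible with positive probability.*

(ii) *$Q_A(x,\xi)\ge-C_A\,\omega(W)|q|\,|p-Tx|$ for all $x\in R^n$ and $\xi\in\tilde\Xi$.*

*Proof.* If $q\ge0$, then (ii) holds. Otherwise, after changing the signs of some rows, we may assume that the slack columns are $-e_i$. For the cost $q$ of any point of $\tilde\Xi$ and any $M\in\mathcal W$, the members of $\Pi(M,q)=\{\pi\mid\pi M\le q\}$ then have $\pi_i\ge0$ in each row containing a random position. So $\Pi(M,q)$ decreases as $M$ increases. Consequently

$$
O=\{A\mid\Pi(W+A,q)\ne\emptyset\text{ for all }\xi\in\tilde\Xi\}
$$

has an increasing complement, and its boundary is thin.

If $A$ is interior to $O$, then $A+\delta U\in O$ for some $\delta\in(0,1]$. Given $\xi\in\tilde\Xi$, Lemma 2.4 provides $M\in[W+A,W+A+\delta U]$ with $h(M)\le C\delta^{-m}$. The set $\Pi(M,q)$ is nonempty. By Lemma 2.3 with $t=0$, it contains a point with $|\pi|\le C_A\omega(W)|q|$. This point belongs to $\Pi(W+A,q)$, and weak duality gives (ii).

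If $A$ is exterior to $O$, then $A-\delta U\notin O$ for some $\delta>0$. Suppose (i) fails. Every $\xi\in\tilde\Xi$ is then a limit of points $\xi_k\in\tilde\Xi$ with $\Pi(W_k+A,q_k)\ne\emptyset$. For large $k$ this implies $\Pi(W+A-\delta U,q_k)\ne\emptyset$. For a fixed matrix, the costs admitting a dual solution form a closed cone, so $\Pi(W+A-\delta U,q)\ne\emptyset$. Hence $A-\delta U\in O$, a contradiction.

We now obtain the full conclusion of [13, Theorem 3.11].

THEOREM 3.10. *Under the sign condition, for all $A$ outside a thin set, $K_2(A)=\kappa(A)$ and either $Q_A(x)=-\infty$ throughout $K_2^s(A)$ or $Q_A(x,\xi)$ is finite throughout $K_2(A)\times\tilde\Xi$.*

*Proof.* Apply Theorem 3.6 and Lemma 3.9. In case (i), each $x\in K_2(A)$ has $Q_A(x,\xi)=-\infty$ with positive probability, which gives the first alternative. Case (ii) gives the second.

The sign condition cannot be omitted. Let $w$ be standard normal, and consider

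$$
\min\{-y_1\mid (w+a)y_1-y_2+y_3=0,\quad y_2+y_3+y_4=x,\quad y\ge0\}. \tag{3.11}
$$

For $x\ge0$ the value is $-x/|w+a|$ if $w\ne-a$, and $-\infty$ if $w=-a$. Thus for every $a$ we have $Q_a(0)=0$ and $Q_a(x)=-\infty$ for $x>0$, and both alternatives fail.

**4. Properties of $Q_A(x)$.** Put $\alpha=2/(n+3)$. Our moment condition is

$$
E_\xi\{g(\xi)\}<\infty,\qquad\text{where }\ g(\xi)=|q|\,(|p|+|T|)\,(1+|W|)^{m-1}. \tag{4.1}
$$

For bounded $W$ it follows from the square integrability assumed in [13].

THEOREM 4.2. *Assume (4.1). For all $A$ outside a set of dimension at most $D-2/(n+3)$, the following hold:*

(i) *$K_2^s(A)=K_2(A)=\kappa(A)$.*

(ii) *For every $R$ there is an integrable function $\Phi$ such that $Q_A(x,\xi)\le\Phi(\xi)$ for all $x\in K_2(A)\cap B_R$ and $\xi\in\tilde\Xi$.*

(iii) *Either $Q_A(x)=-\infty$ on the relative interior of $K_2(A)$, or $Q_A(x)$ is finite and continuous on $K_2(A)$. Under the sign condition, the first alternative may be replaced by $Q_A(x)=-\infty$ on all of $K_2(A)$.*

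The proof approximates a point of $F(A)$ by points which stay feasible when the matrix is lowered by $2^{-j}U$. This margin lets us choose a well conditioned matrix at each scale, and we then add up the costs of passing from one scale to the next. The rate of approximation comes from the following lemma, proved in Appendix B.

LEMMA 4.3. *Let $F(A)$, $A\in V$, be an increasing family of closed convex, possibly empty, subsets of $R^n$. There is a set $N_F$ of dimension at most $D-\alpha$ with the following property. For $A\notin N_F$ and every integer $R\ge1$, there are $L$ and $j_0\ge2$ such that, for all $j\ge j_0$, each point of $F(A)\cap B_R$ lies within $L2^{-j\alpha}$ of a point of $F(A-2^{-j}U)\cap B_R$.*

Let $\Gamma_j(M)$ be the cube $[M-2^{-j}U,\ M-2^{-j-1}U]$. For $M\in\mathcal W$ define

$$
h_j(M)=\min_{\Gamma_j(M)}h,\qquad G(M)=\sum_{j\ge2}2^{-j\alpha}h_j(M). \tag{4.4}
$$

Each $h_j$ is continuous, and $h_j\le C2^{jm}$ by Lemma 2.4.

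PROPOSITION 4.5. *Let $F$ be the family (3.4), let $A\notin N_F$, and let $R\ge1$ be an integer. For all $x\in F(A)\cap B_R$ and $\xi\in\tilde\Xi$,*

$$
Y(W+A,p-Tx)\le C_A(|p|+|T|)\,\omega(W)\min\{G(W+A),\ h(W+A)^{1-\alpha/m}\}.
$$

*Proof.* If $M'\in\mathcal W$ and both $h(M')$ and $Y(M',t)$ are finite, then (3.2) and Lemma 2.3 give, for every $t'$,

$$
Y(M',t)\le Y(M',t')+C\omega(M')h(M')|t-t'|. \tag{4.6}
$$

Write $M=W+A$, $t=p-Tx$ and $b=(|p|+|T|)\omega(W)$. The case $b=0$ is trivial. For $j\ge j_0$ choose $x_j\in F(A-2^{-j}U)\cap B_R$ with $|x_j-x|\le C_A2^{-j\alpha}$, and put $t_j=p-Tx_j$. Choose also $M_j\in\Gamma_j(M)$ with $h(M_j)=h_j(M)$. Then

$$
M-2^{-j}U\le M_j\le M_{j+1}\le M,\qquad \omega(M_j)\le C_A\omega(W).
$$

The first inequality shows that $Y(M_j,t_j)$ is finite. Using (4.6) with $t'=0$, and absorbing $2^{j_0\alpha}$ into the constant, we get

$$
Y(M_{j_0},t_{j_0})\le C_Ab\,2^{-j_0\alpha}h_{j_0}(M).
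$$

For $j>j_0$, (4.6) and monotonicity give

$$
\begin{aligned}
Y(M_j,t_j)&\le Y(M_j,t_{j-1})+C_Ab\,2^{-j\alpha}h_j(M)\\
&\le Y(M_{j-1},t_{j-1})+C_Ab\,2^{-j\alpha}h_j(M).
\end{aligned}
$$

Therefore, for $k\ge j_0$,

$$
Y(M,t_k)\le Y(M_k,t_k)\le C_Ab\sum_{j=j_0}^k2^{-j\alpha}h_j(M). \tag{4.7}
$$

Since $t_k\to t$, lower semicontinuity yields $Y(M,t)\le C_Ab\,G(M)$.

For the second bound we may assume $h(M)<\infty$. As $x\in F(A)$, we can apply (4.6) to $M$, $t$ and $t_k$. Together with (4.7) and $h_j\le C2^{jm}$, this gives

$$
Y(M,t)\le C_Ab\,\big[2^{k(m-\alpha)}+2^{-k\alpha}h(M)\big].
$$

The least $k\ge j_0$ with $2^{km}\ge h(M)$ gives the result.

The remaining ingredient is proved in Appendix A.

LEMMA 4.8. *Under (4.1), $\int g(\xi)G(W+A)\,d\mu<\infty$ for all $A$ outside a set of dimension at most $D-\alpha$.*

*Proof of Theorem* 4.2. Exclude the thin set of Theorem 3.6, and that of Lemma 3.9 if the sign condition holds. For each $\sigma$, exclude also those $A$ for which $\sigma A$ is exceptional in Lemma 4.3 or 4.8 for the data $(q,\sigma p,\sigma T,\sigma W)$. The union of these sets has dimension at most $D-\alpha$.

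Let $G^\sigma$ be the function (4.4) on $\sigma\mathcal W$, and take $R$ to be a positive integer. By (3.3), (3.5) and Proposition 4.5, all $x\in K_2(A)\cap B_R=\kappa(A)\cap B_R$ and $\xi\in\tilde\Xi$ satisfy

$$
Q_A(x,\xi)\le|q|\max_\sigma Y\big(\sigma(W+A),\sigma(p-Tx)\big)\le C_A\,g(\xi)\sum_\sigma G^\sigma(\sigma W+\sigma A).
$$

The right side is integrable by Lemma 4.8. This proves (ii), and (i) follows.

For (iii), assume $K_2(A)\ne\emptyset$. If the convex function $Q_A$ takes the value $-\infty$, it does so throughout the relative interior of $K_2^s(A)=K_2(A)$. Otherwise it is finite on $K_2(A)$, and we fix a relative interior point $x_0$. Since $Q_A(x_0,\cdot)$ is integrable, the dual of (2.1) is almost surely feasible. For almost every $\xi$, therefore, $Q_A(\cdot,\xi)$ agrees on $\kappa(A)$ with a maximum of finitely many affine functions, and is continuous there.

Let $R>|x_0|$. There is $\varepsilon>0$ such that $x_0+\varepsilon(x_0-x)\in K_2(A)\cap B_R$ for all $x\in K_2(A)\cap B_R$. For these $x$, convexity and (ii) give

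$$
\varepsilon^{-1}\big[(1+\varepsilon)Q_A(x_0,\xi)-\Phi(\xi)\big]\le Q_A(x,\xi)\le\Phi(\xi)
$$

almost surely. Dominated convergence proves continuity.

Finally, assume the sign condition. Case (i) of Lemma 3.9 makes $Q_A=-\infty$ on all of $K_2^s(A)=K_2(A)$, while case (ii) and (4.1) exclude the value $-\infty$. The proof is complete.

Example (3.11) shows that the relative interior is needed in (iii) in general. The bound on the dimension is exact, by the following theorem, which is proved in Appendix C.

THEOREM 4.9. *For every $n\ge1$ and $D\ge1$ there is a program with a single inequality constraint, fixed $q\ge0$ and bounded support, such that $\{A\mid K_2^s(A)\ne K_2(A)\}$ has dimension exactly $D-2/(n+3)$.*

We next ask how much of the Lipschitz property of fixed recourse survives.

THEOREM 4.10. *Assume (4.1) and the sign condition. For Lebesgue almost every $A$, either $Q_A(x)=-\infty$ on $K_2(A)$, or $Q_A(x)$ is finite there and, for every $R$,*

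$$
|Q_A(x)-Q_A(x')|\le C_A\,\delta\,[\log(e+1/\delta)]^{m+1}
$$

*whenever $x,x'\in K_2(A)\cap B_R$ and $\delta=|x-x'|>0$.*

*Proof.* Write $H=h(W+A)$ and $\beta=\alpha/m$. By Lemma 2.4 and Tonelli's theorem,

$$
\sum_{j\ge1}2^{-j(m+1)}\int gH^{1-2^{-j}}\,d\mu
$$

has finite integral in $A$ over each unit cube. So for almost every $A$,

$$
\int gH^{1-2^{-j}}\,d\mu\le C_A2^{j(m+1)}\qquad\text{for all }j\ge1. \tag{4.11}
$$

Take such an $A$ outside the sets excluded in the proof of Theorem 4.2. We need only consider case (ii) of Lemma 3.9. Changing signs of rows does not change $h$. Hence that case, (3.3) and the second bound of Proposition 4.5 give

$$
|Q_A(x,\xi)|\le C_A\,gH^{1-\beta}\qquad\text{on }(K_2(A)\cap B_R)\times\tilde\Xi.
$$

Where $g=0$ these values vanish. Where $g>0$ we have $H<\infty$ almost surely, and duality and Lemma 2.3 give

$$
|Q_A(x,\xi)-Q_A(x',\xi)|\le C_A\,gH\delta.
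$$

Let $j$ be the least integer with $2^j\ge\beta^{-1}\log(e+1/\delta)$, and put $\tau=2^{-j}/\beta$. Then $j\ge1$, $\tau\le1$ and $\delta^{-\tau}\le e$. The geometric mean of the last two bounds, with weights $\tau$ and $1-\tau$, gives

$$
|Q_A(x,\xi)-Q_A(x',\xi)|\le C_A\,\delta\,gH^{1-2^{-j}}.
$$

Now integrate and use (4.11).

Three examples mark the limits of these results. In the first two, $w$ is standard normal with density $\varphi$, and both (4.1) and the sign condition hold.

(a) *The Lipschitz property can fail for every translation.* Minimize $y\ge0$ subject to $(w+a)y\ge x+w$. The cone $\operatorname{pos}[w+a,-1]$ jumps at $w=-a$, so the W-condition fails for every $a$. Here $K_2(a)=(-\infty,a]$, and as $x\uparrow a$,

$$
Q_a'(x)=\int_{-x}^\infty\frac{\varphi(w)}{w+a}\,dw\ \sim\ \varphi(a)\log\frac1{a-x}.
$$

(b) *Distinct positions must be translated separately, even if they carry the same random variable.* Minimize $y_2$ subject to $y\ge0$, $(w+a_1)y_1\ge x+w$ and $(w+a_2)y_2\ge y_1$. If $a_1=a_2=x=a$, the value is 0 for $w\le-a$ and $1/(w+a)$ otherwise. Thus $K_2^s\ne K_2$ along the whole diagonal.

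(c) *For $m\ge2$, the exponent $m-1$ in (4.1) cannot be lowered.* Let $w$ have density $(m-1)w^{-m}$ on $[1,\infty)$. Minimize $y_m$ subject to $y\ge0$, $y_1\ge1$ and $y_{i+1}\ge(w+a_i)y_i$ for $i<m$. All moments of order less than $m-1$ are finite. The value is $\prod_{i<m}(w+a_i)^+$, so $K_2=R^n$ and $K_2^s=\emptyset$ for every translation.

**Appendix A. Proofs of Lemmas 2.4 and 4.8.**

*Proof of Lemma* 2.4. A minor $P$ occurring in (2.2) is a nonzero polynomial in the $D$ free entries. It is affine in each entry and has total degree $k\le m$. Choose a monomial $z_1\cdots z_k$ of degree $k$ with coefficient $c\ne0$. When the other variables are fixed at any values, its coefficient is still $c$.

If $k\ge1$, write $P=z_kP_1+P_0$. On any interval of length $\delta$, the mean of $|z-r|^{-\theta}$ is at most $2\delta^{-\theta}/(1-\theta)$, whatever $r$ is. Hence the mean of $|P|^{-\theta}$ in $z_k$ is at most $2\delta^{-\theta}(1-\theta)^{-1}|P_1|^{-\theta}$. The coefficient of $z_1\cdots z_{k-1}$ in $P_1$ is $c$. Repeating the argument, we bound the mean of $|P|^{-\theta}$ over $\Gamma$ by

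$$
2^k(1-\theta)^{-k}\delta^{-k\theta}|c|^{-\theta}.
$$

Since $h^\theta\le1+\sum_P|P|^{-\theta}$, the first assertion follows. Taking $\theta=\frac12$ gives the second.

For Lemma 4.8 we integrate against a measure carried by the exceptional set, as in Kaufman's method [5]. We use Frostman's lemma [7, Theorem 8.8]: a Borel set of dimension greater than $s>0$ carries a nonzero finite compactly supported measure giving mass at most $r^s$ to every ball of radius $r$.

*Proof of Lemma* 4.8. The set $N$ on which the integral is infinite is Borel. Suppose $\dim N>D-\alpha$. Then for some $\eta\in(0,\alpha)$ there is a Frostman measure $\lambda$ on $N$ with exponent $D-\eta$. In this proof, constants $C'$ may depend on $\lambda$ but not on $W$ or $j$.

For $j\ge2$ put $\theta=1-1/j$. Since $h_j\le C2^{jm}$, we have $h_j\le Ch_j^\theta$. Therefore

$$
h_j(W+A)\le C2^{jD}\int_{\Gamma_j(A)}h(W+Z)^\theta\,dZ.
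$$

For fixed $Z\in V$, the set $\{A\mid Z\in\Gamma_j(A)\}$ is a cube of side $2^{-j-1}$. Its $\lambda$-measure is at most $C'2^{-j(D-\eta)}$, and is zero unless $Z$ lies in a fixed bounded set. Cover that set by finitely many unit cubes. Tonelli's theorem and Lemma 2.4 give

$$
\int h_j(W+A)\,d\lambda(A)\le C'2^{j\eta}j^m\qquad\text{for all }W\in\mathcal W.
$$

Consequently

$$
\iint g(\xi)G(W+A)\,d\mu\,d\lambda\le C'E_\xi\{g\}\sum_{j\ge2}j^m2^{-j(\alpha-\eta)}<\infty.
$$

This is impossible, since $\lambda$ is nonzero and carried by $N$.

**Appendix B. Proof of Lemma 4.3.** We view a convex set from a surrounding sphere, a device taken from Dudley's approximation of convex bodies [3]. Fix an integer $R\ge1$. For a nonempty closed convex set $K\subset B_R$, let $\psi(K)$ be the mean of $\operatorname{dist}(z,K)$ over the sphere $|z|=3R$. (For $n=1$ this sphere consists of two points.) Then $2R\le\psi(K)\le4R$. Put $\psi(\emptyset)=5R$, so that $\psi$ is nonincreasing under inclusion.

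LEMMA B1. *There is $c=c(n,R)>0$ such that, for closed convex sets $\emptyset\ne K'\subset K\subset B_R$ and $x\in K$,*

$$
\psi(K')-\psi(K)\ge c\operatorname{dist}(x,K')^{(n+1)/2}.
$$

*Proof.* Suppose $r=\operatorname{dist}(x,K')>0$, and note that $r\le2R$. Let $u$ be the unit vector pointing to $x$ from its projection on $K'$. Then $\langle u,x-x'\rangle\ge r$ for all $x'\in K'$. The ray from $x$ in direction $u$ meets the sphere at a point $z_0$ with $|z_0-x|\ge2R$.

Let $z$ lie on the sphere with $|z-z_0|^2\le rR/2$. Then $\ell=\langle u,z-x\rangle\ge R$, and the component of $z-x$ orthogonal to $u$ has squared length at most $rR/2$. Hence

$$
\operatorname{dist}(z,K)\le(\ell^2+rR/2)^{1/2}\le\ell+r/4,\qquad \operatorname{dist}(z,K')\ge\ell+r.
$$

These points $z$ fill a proportion of the sphere at least $c'(n,R)\,r^{(n-1)/2}$. At all other points $\operatorname{dist}(z,K')\ge\operatorname{dist}(z,K)$, and the lemma follows.

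Now put $f(A)=\psi(F(A)\cap B_R)$, a bounded nonincreasing function on $V$. Fix a positive integer $\rho$. For $\delta=2^{-j}$, consider the cubes $[Z,Z+\delta U]$ whose corner $Z$ has its $D$ free entries in $\delta\mathbb Z\cap[-\rho,\rho]$. Call such a cube *bad* if

$$
f(Z-\delta U)-f(Z+\delta U)>\delta^{1-\alpha}.
$$

The corners lie on $O(\delta^{1-D})$ lines parallel to $U$. Along each line the differences on the left are nonnegative and telescope to a sum of at most $6R$. So there are $O(\delta^{-(D-\alpha)})$ bad cubes.

For $s>D-\alpha$, the sum of the $s$th powers of the diameters of all bad cubes, over all $j$, is therefore finite. It follows that the set of points lying in bad cubes for infinitely many $j$ has dimension at most $D-\alpha$. Let $N_F$ be the union of these sets over all $R$ and $\rho$.

If $A\notin N_F$, then monotonicity gives, for all large $j$,

$$
f(A-2^{-j}U)-f(A)\le2^{-j(1-\alpha)}<1.
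$$

If $x\in F(A)\cap B_R$, this forces $F(A-2^{-j}U)\cap B_R$ to be nonempty. By Lemma B1, the distance $r$ from $x$ to that set satisfies $cr^{(n+1)/2}\le2^{-j(1-\alpha)}$. Since $2(1-\alpha)/(n+1)=\alpha$, the proof is complete.

**Appendix C. Proof of Theorem 4.9.** The upper bound follows from Theorem 4.2. By Remark 3.7, it suffices to construct, for $D=1$, a set of exceptional translations of dimension at least $(n+1)/(n+3)$. Put

$$
\rho_k=\frac1{(8n)^k\,k!},\qquad N_k=(k!)^{n+1},\qquad \delta_k=\frac{\rho_k^2}{2^kN_k}.
$$

A *digit of level* $k\ge1$ is a pair $(l,e)$ with $l\in\{0,\dots,k^2-1\}$ and $e\in\{0,\dots,k-1\}^{n-1}$. Give these digits ranks $r=0,\dots,k^{n+1}-1$ in such a way that $l$ is nondecreasing in $r$. For a finite or infinite sequence $s$ of digits of levels $1,2,\dots$, set

$$
v(s)=\sum_i\rho_ie_i\in R^{n-1},\qquad \tau(s)=\sum_i\rho_i^2l_i,\qquad a(s)=\sum_i\delta_ir_i.
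$$

All terms have nonnegative coordinates. We have $i\rho_i=\rho_{i-1}/(8n)$ and $i^{n+1}\delta_i\le\delta_{i-1}/128$. Hence, for $k\ge0$, the parts of these three sums with $i>k$ have norms at most

$$
\rho_k/4,\qquad \rho_k^2/16,\qquad \delta_k/4, \tag{C1}
$$

respectively.

The second-stage program is

$$
\min\{y\mid (w+a)y\ge p-Tx,\ y\ge0\},\qquad x=(v,z)\in R^{n-1}\times R^1.
$$

To each of the $N_k$ sequences $\nu$ of length $k\ge1$ we assign an outcome of probability $2^{-k}/N_k$. In this outcome $w=w_\nu=\delta_k/4-a(\nu)$, and $p-Tx$ is the affine function

$$
t_\nu(v,z)=z+2\langle v(\nu),v\rangle-|v(\nu)|^2-\tau(\nu)+\rho_k^2/4.
$$

The probabilities sum to 1, and the data are bounded by (C1).

Fix an infinite sequence $s$, and take $a=a(s)$ and $x=(v(s),\ \tau(s)-|v(s)|^2)$. For $\nu$ of length $k$,

$$
w_\nu+a=a(s)-a(\nu)+\delta_k/4,\qquad t_\nu(x)=\tau(s)-\tau(\nu)+\rho_k^2/4-|v(s)-v(\nu)|^2.
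$$

We distinguish three cases, using (C1) in each.

(i) *$\nu$ is an initial segment of $s$.* Then $\delta_k/4\le w_\nu+a\le\delta_k/2$ and $t_\nu(x)\ge3\rho_k^2/16$. The second stage is feasible, and its value times the probability of $\nu$ is at least

$$
\frac{3\rho_k^2}{8\delta_k}\cdot\frac1{2^kN_k}=\frac38.
$$

(ii) *The first difference is at level $i\le k$, and $s$ has the higher rank there.* Then $a(s)-a(\nu)\ge3\delta_i/4$. So $w_\nu+a>0$, and the second stage is feasible.

(iii) *The first difference is at level $i\le k$, and $s$ has the lower rank there.* If $l_i(s)<l_i(\nu)$, then

$$
t_\nu(x)\le\rho_i^2\left(-1+\tfrac1{16}+\tfrac14\right)<0.
$$

Otherwise $l_i(s)=l_i(\nu)$ and $e_i(s)\ne e_i(\nu)$. Some coordinate of $v(s)-v(\nu)$ then has absolute value at least $3\rho_i/4$, and

$$
t_\nu(x)\le\rho_i^2\left(\tfrac1{16}+\tfrac14-\tfrac9{16}\right)<0.
$$

In both events $y=0$ is feasible.

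Thus $x\in K_2(a)$. All second-stage values are nonnegative and case (i) occurs once for each $k$, so $Q_a(x)=+\infty$. Every number $a(s)$ is therefore exceptional.

It remains to estimate the dimension of the compact set of these numbers. Let $\lambda$ be the distribution of $a(s)$ when the digits are independent and uniform. Sequences differing within their first $k$ digits give numbers at least $3\delta_k/4$ apart. So an interval whose length lies in $[\delta_{k+1}/2,\ \delta_k/2)$ has $\lambda$-measure at most $1/N_k$. Moreover,

$$
\lim_{k\to\infty}\frac{\log N_k}{\log(2/\delta_{k+1})}=\frac{n+1}{n+3}.
$$

For each positive $\gamma<(n+1)/(n+3)$, every sufficiently short interval $I$ therefore has $\lambda(I)\le|I|^\gamma$. Any cover of the set by such intervals has $\sum|I|^\gamma\ge1$. Its dimension is thus at least $(n+1)/(n+3)$, which completes the proof.
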